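\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\cconvh}{\overline{convh}}
\DeclareMathOperator{\ext}{ext}
\newcommand{\cdb}{\mathcal{C}}
\newcommand{\cas}{\mathcal{C}^{assoc}}
\newcommand{\hull}{\mathcal{K}}

\begin{document}

\title{In dimension at least three all associative copulas are extreme points of their closed convex hull, and related results}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Problem 2.6 in the list of Mesiar and Sarkoci \cite{MeSa} asks for the extreme points of the closed convex hull of the bivariate associative copulas. We solve the corresponding problem in every dimension $d\ge3$: the extreme points are exactly the associative $d$-copulas. In particular, for $d\ge 3$ no $d$-variate Archimedean copula is a non-trivial mixture, finite or infinite, of $d$-variate Archimedean copulas. The proof bounds the variance of the mixing distribution in terms of the trivariate margin of the mixture. It needs no regularity assumptions and gives a H\"older stability estimate with absolute constants. In dimension two the statement is false, for instance for all Frank copulas with positive parameter. We show that every singular bivariate associative copula is nevertheless an extreme point, which leads to a negative answer to the second part of Problem 2.6, and that the set of bivariate extreme points is homeomorphic to the Hilbert space $\ell^2$. An explicit description of this set remains open.
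\end{abstract}

\section{Introduction}
Every bivariate associative copula is an ordinal sum of Archimedean copulas and the minimum copula $M$ (see \cite{Al,Ling}). The family $\cas$ of these copulas is compact but not convex, and its closed convex hull $\cconvh(\cas)$ consists of all mixtures of associative copulas. Two problems in \cite{MeSa} concern this hull. Problem 2.5 asks whether it contains every Schur concave copula. \v{S}eliga \cite{Sel} showed that it does not, and Trutschnig and \'Ubeda-Flores \cite{TU} proved that it is even a $Z$-set in the Schur concave family. Problem 2.6 asks for the extreme points of the hull and is recorded as open in \cite{TU}. Following the account given there, all extreme points are associative, and the second part of the problem amounts to the question whether they are precisely those associative copulas which are extreme in the family of all copulas (both observations are due to \cite{Sel}). Moreover, their closure is a $Z$-set in the hull \cite{TU}.

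Finding the extreme points means deciding when a mixture of associative copulas can be associative. For two components this is \cite[Open Question 1]{Sel}, a case of a problem on triangular norms from \cite{AFS}; see \cite{PS} for nilpotent norms and \cite[Section 5]{TU} for a necessary condition. The question makes sense in every dimension, and it matters for the statistical use of mixtures of Archimedean copulas (see \cite{KK,PNC}): can a heterogeneous population have exactly the copula of a homogeneous one? Liu \cite{Liu} excludes this for finite mixtures within the Clayton, Gumbel and Frank families by proving linear independence. Extremality, however, requires all generators and all mixing distributions to be admitted.

This paper has two aims. The first and main one is to determine the extreme points in every dimension $d\ge3$. We show that all associative $d$-copulas are extreme, and that this property is stable: if a mixture of associative $d$-copulas is uniformly $\delta$-close to an associative $d$-copula $A$, then at each point the bivariate margins of its components differ from that of $A$ by at most $129\,\delta^{1/8}$ on average. The second aim is to study dimension two, where some associative copulas are not extreme. We give a sufficient condition for extremality which covers all singular associative copulas, answer the second part of Problem 2.6 in the negative, and determine the topological type of the set of extreme points. We do not obtain a necessary and sufficient condition in dimension two.

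Section \ref{sec:not} fixes notation and states the known results we use. Section \ref{sec:main} treats dimensions $d\ge3$. Section \ref{sec:two} studies the bivariate case by means of level curves, Section \ref{sec:topo} contains the topological results, and Section \ref{sec:concl} closes with a summary and open questions.

\section{Notation and Preliminaries}\label{sec:not}
We write $\lambda$ for the Lebesgue measure, $\nu^T$ for the push-forward of a measure $\nu$ under $T$, and $x_+=\max\{x,0\}$. One-sided derivatives are denoted by $D^+$ and $D^-$. The family of bivariate copulas is $\cdb$, the uniform metric (in any dimension) is $d_\infty$, and $\mu_C$ is the probability measure of a copula $C$. As usual, $\Pi(x,y)=xy$ and $W(x,y)=(x+y-1)_+$. General background can be found in \cite{DuSe}.

A \emph{generator} is a continuous, convex, strictly decreasing function $\varphi:[0,1]\to[0,\infty]$ with $\varphi(1)=0$. Its pseudoinverse $\psi$ equals $\varphi^{-1}$ on $[0,\varphi(0)]$ and $0$ elsewhere, and the corresponding Archimedean copula is $\psi(\varphi(x)+\varphi(y))$. Generator and copula are \emph{strict} if $\varphi(0)=\infty$. If generators converge pointwise on $(0,1]$ to a generator, then their copulas converge uniformly (see \cite{KFT2}).

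Let $B\in\cas$, i.e., $B(B(x,y),z)=B(x,B(y,z))$ for all $x,y,z$. A point $e$ with $B(e,e)=e$ is called idempotent. The remaining points form countably many open intervals $(a,b)$, the \emph{blocks} of $B$. According to \cite{Al,Ling}, on each square $[a,b]^2$ the copula $B$ is a rescaled Archimedean copula, called a \emph{summand} of $B$, and outside these squares $B=M$. In particular, $B$ is symmetric, and it is Archimedean if and only if it has no idempotent in $(0,1)$.

Set $B^{(2)}:=B$ and $B^{(d)}(x_1,\dots,x_d):=B(B^{(d-1)}(x_1,\dots,x_{d-1}),x_d)$. We let $\cas_d$ denote the compact set of all $B\in\cas$ for which $B^{(d)}$ is a $d$-copula, and call these $B^{(d)}$ the \emph{associative $d$-copulas} (compare \cite{SK}). They include all $d$-variate Archimedean copulas $\psi(\varphi(x_1)+\dots+\varphi(x_d))$ and their ordinal sums. Taking margins shows $\cas_{d+1}\subseteq\cas_d$. Our object of study is
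$$
\hull_d:=\cconvh\big(\{B^{(d)}:B\in\cas_d\}\big),
$$
so that $\hull_2=\cconvh(\cas)$. The following facts are standard, see \cite[Section 1]{Ph}. The set $\hull_d$ consists of the \emph{mixtures} $\int B^{(d)}\,dP(B)$, where $P$ is a Borel probability measure on $\cas_d$. The set $\ext\hull_d$ of its extreme points is a $G_\delta$. By Milman's theorem, the extreme points of the closed convex hull of a family of copulas lie in the closure of that family. Finally, for $A\in\cas_d$ we have $A^{(d)}\in\ext\hull_d$ if and only if the Dirac measure at $A$ is the only $P$ whose mixture is $A^{(d)}$.

The \emph{Kendall measure} $\kappa_B$ of $B\in\cas$ is the distribution of $B(U,V)$ for $(U,V)\sim B$. It fulfills $\kappa_B([0,t])\ge t$. If $B$ is Archimedean with generator $\varphi$, then
\begin{equation}\label{eq:kendall}
\kappa_B([0,t])=t-\frac{\varphi(t)}{D^+\varphi(t)},\qquad t\in(0,1),
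\end{equation}
and $\kappa_B(\{0\})=0$ in the strict case. For $0<\varphi(t)<\infty$ the level curve
$$
\gamma_t(s):=\big(\psi(s\varphi(t)),\,\psi((1-s)\varphi(t))\big),\qquad s\in[0,1],
$$
is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$, and $\lambda^{\gamma_t}$ is the conditional distribution of $(U,V)$ given $B(U,V)=t$ (see \cite{GR,MN}). For a block $(a,b)$ of an arbitrary $B\in\cas$, rescaling therefore gives level curves $\gamma_t$ which join $(b,t)$ to $(t,b)$ and fulfill
\begin{equation}\label{eq:disint}
\mu_B\big|_{(a,b)^2}=\int_{[a,b)}\lambda^{\gamma_t}\,d\kappa_B(t).
\end{equation}

\section{Main results}\label{sec:main}
We begin with a folklore identity which shows that the dimension has to play a role.

\begin{exa}\label{ex:pi}
For $a\in(0,1)$ let $O_a$ be the ordinal sum of two copies of $W$ with blocks $(0,a)$ and $(a,1)$. This is the copula of $(U,\,a-U \bmod 1)$ for uniform $U$. If $a$ is chosen uniformly and independently of $U$, then the two coordinates become independent. Hence $\Pi=\int_0^1O_a\,da$, and $\Pi\notin\ext\hull_2$.
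\end{exa}

Three lemmas will show that nothing of this kind happens for $d\ge3$. Fix $y\in[0,1]$ and, suppressing $y$ in the notation, define for $B\in\cas$
\begin{align*}
f_B(x)&:=B(x,y), & D_B(x)&:=x-f_B(x), & E_B(x)&:=D_B(f_B(x)),\\
H_B(x)&:=D_B(x)-E_B(x), & J_B(x)&:=\int_0^xH_B(u)\,du.
\end{align*}
The functions $f_B$ and $D_B$ are non-decreasing and $1$-Lipschitz and vanish at $0$. Moreover
\begin{equation}\label{eq:affine}
E_B(x)=B(x,y)-B^{(3)}(x,y,y),\qquad H_B(x)=x-2B(x,y)+B^{(3)}(x,y,y),
\end{equation}
so all five functions depend affinely on $B^{(3)}$. If $B\in\cas_3$, then $H_B(x)$ is the mass which $B^{(3)}$ assigns to $[0,x]\times(y,1]^2$, so $H_B$ is non-negative and non-decreasing.

The first lemma is the key observation. Wherever $H_B$ is small compared with $D_B$, the \emph{affine} quantity $2J_B$ is close to the \emph{square} of $D_B$.

\begin{lem}\label{lem:square}
Every $B\in\cas_3$ fulfills
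$$
E_B^2\le 2J_B\le D_B^2+2D_BH_B\qquad\text{and}\qquad J_B\le D_B^2 .
$$
\end{lem}
\begin{proof}
We drop the index $B$ and fix $x$. Since $H(u)=\int_{f(u)}^uD'(v)\,dv$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
J(x)=\int_0^xD'(v)\,\ell(v)\,dv,\qquad \ell(v):=\lambda\big(\{u\in[v,x]:f(u)\le v\}\big).
\end{equation}
Suppose that $v\le f(x)$ and $v\le u\le v+D(v)$. Then $u\le f(x)+D(x)=x$ and $f(u)=u-D(u)\le u-D(v)\le v$. Thus $\ell\ge D$ on $[0,f(x)]$, and
$$
2J(x)\ge2\int_0^{f(x)}D'(v)D(v)\,dv=E(x)^2 .
$$
On the other hand, every $u\in[v,x]$ with $f(u)\le v$ fulfills
$$
u-v\le D(u)=D(f(u))+H(u)\le D(v)+H(x)
$$
as well as $u-v\le D(x)$. Inserting $\ell(v)\le D(v)+H(x)$ and $\ell(v)\le D(x)$ in eq.~\eqref{eq:fubini} yields the two upper bounds.
\end{proof}

A trivariate mixture therefore controls both the mean and the second moment of $E_B(x)$. This is analogous to the classical use of second moments for mixtures of product measures (compare \cite{VS}), although no conditional independence is available here. From now on we consider $A\in\cas_3$, a probability measure $P$ on $\cas_3$ and $\delta\in[0,1]$ with
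\begin{equation}\label{eq:delta}
d_\infty\Big(\int B^{(3)}\,dP(B),\,A^{(3)}\Big)\le\delta .
\end{equation}

\begin{lem}\label{lem:var}
If \eqref{eq:delta} holds, then at every point where $D_A>0$ we have
$$
\int\min\Big\{1,\frac{|D_B-D_A|}{D_A}\Big\}^2dP(B)\le10\,\frac{H_A}{D_A}+\frac{26\,\delta}{D_A^2}.
$$
\end{lem}
\begin{proof}
By eq.~\eqref{eq:affine}, the $P$-means of $E_B$, $H_B$ and $J_B$ differ from $E_A$, $H_A$ and $J_A$ by at most $2\delta$, $3\delta$ and $3\delta$, respectively. Applying Lemma \ref{lem:square} first to $B$ and then to $A$, and using $E_A=D_A-H_A$, we get
$$
\int(E_B-D_A)^2\,dP(B)\le2J_A+6\delta-2D_A(E_A-2\delta)+D_A^2\le4D_AH_A+10\delta .
$$
Now $|D_B-D_A|\le|E_B-D_A|+H_B$, and $\min\{1,\alpha+\beta\}^2\le2\alpha^2+2\beta$ for $\alpha,\beta\ge0$. The integral in the lemma is therefore at most
$$
\frac{2(4D_AH_A+10\delta)}{D_A^2}+\frac{2(H_A+3\delta)}{D_A},
$$
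and the assertion follows from $D_A\le1$.
\end{proof}

Lemma \ref{lem:var} is only informative for suitable $y$. The next lemma shows that one such $y$ suffices, because an approximate generator of $B$ can be read off from $D_B$. It is a quantitative form of the counting of powers used in the classical construction of generators (see \cite{Ling}). For $\eta\in(0,1)$ set
$$
\rho_B(v):=\frac{\eta}{\max\{\eta,D_B(v)\}},\qquad L:=\eta\log\frac e\eta .
$$
Notice that $\rho_B$ is non-increasing with values in $(0,1]$, and that $L\le2\sqrt\eta$.

\begin{lem}\label{lem:gen}
For $B\in\cas$ and $x,z\in[0,1]$ the following assertions hold:
\begin{enumerate}[label=(\roman*)]
\item If $D_B(z)\ge\eta$, then $\int_{B(x,z)}^x\rho_B\,d\lambda\le\int_z^1\rho_B\,d\lambda+L$.
\item If $D_B(B(x,z))\ge\eta$, then $\int_z^1\rho_B\,d\lambda\le\int_{B(x,z)}^x\rho_B\,d\lambda+L$.
\end{enumerate}
\end{lem}
\begin{proof}
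We drop the index $B$, write $f^n$ for the iterates of $f$, and set $m:=\max\{\eta,D\}$. If $D(u)\ge\eta$, then $\int_{f(u)}^u\rho\,d\lambda\ge D(u)\rho(u)=\eta$. Consequently
\begin{equation}\label{eq:low}
\int_{f^n(u)}^u\rho\,d\lambda\ge n\eta\qquad\text{whenever }D(f^n(u))\ge\eta .
\end{equation}
For arbitrary $u$ and $v\in[f(u),u]$ we have $m(v)\ge m(f(u))$ and $m(v)\ge v-f(v)\ge v-f(u)$. Hence
$$
\int_{f(u)}^u\rho\,d\lambda\le\int_0^{m(u)}\frac{\eta\,dt}{\max\{m(f(u)),t\}}=\eta+\eta\log\frac{m(u)}{m(f(u))}.
$$
Along the orbit of $u$ the logarithms telescope, and $\eta\le m\le1$ gives
\begin{equation}\label{eq:up}
\int_{f^{n+1}(u)}^u\rho\,d\lambda\le n\eta+L .
\end{equation}
In both (i) and (ii) we have $D(z)\ge\eta$. So the sequence $(f^n(1))_{n\ge0}$ decreases by at least $\eta$ per step as long as it stays in $[z,1]$, and there is some $n\ge0$ with $f^{n+1}(1)<z\le f^n(1)$. Associativity yields $f^k(x)=B(x,f^k(1))$ for all $k$, hence $f^{n+1}(x)\le B(x,z)\le f^n(x)$. By ineq.~\eqref{eq:up}, both integrals in the lemma are at most $n\eta+L$. By ineq.~\eqref{eq:low}, the integral over $[z,1]$ is at least $n\eta$, and under the assumption of (ii) so is the integral over $[B(x,z),x]$.
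\end{proof}

\begin{thm}\label{thm:stab}
Suppose that $A\in\cas_3$ and the probability measure $P$ on $\cas_3$ fulfill \eqref{eq:delta}. Then for all $x,z\in[0,1]$
\begin{equation}\label{eq:stab}
\int|B(x,z)-A(x,z)|\,dP(B)\le129\,\delta^{1/8}.
\end{equation}
\end{thm}
\begin{proof}
It is enough to consider $\delta>0$ and, by symmetry, $x\le z$. Set $w:=A(x,z)$ and $\varepsilon_0:=20\,\delta^{1/8}$. We claim that
\begin{equation}\label{eq:tail}
P\big(\{B:B(x,z)>w+2\varepsilon\}\big)\le(\varepsilon_0/\varepsilon)^{8/3}\qquad\text{for all }\varepsilon\ge\varepsilon_0 .
\end{equation}
Since $B(x,z)\le x$, in proving this we may assume $w+2\varepsilon<x$.

(Step 1) We choose the parameters. Let $\eta:=(\delta\varepsilon)^{1/3}$. From $\delta\le(\varepsilon/20)^8$ we get $\eta\le\varepsilon^3/2500$, so $2\eta\le\varepsilon$ and $L\le\varepsilon/16$. As $y$ runs through $[0,1]$, the value $D_A(w+\varepsilon)$ moves continuously from $w+\varepsilon$ to $0$. We fix $y$ with $D_A(w+\varepsilon)=2\eta$ and set
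$$
I:=\{v\in[w+\varepsilon,1]:D_A(v)\le8\eta/\varepsilon\}=[w+\varepsilon,v_1].
$$
Then $\rho_A\ge\frac12$ on $[0,w+\varepsilon]$, $\rho_A\le\frac12$ on $I$, and $\rho_A\le\frac\varepsilon8$ on $(v_1,1]$. Lemma \ref{lem:gen}(i), applied to $A$, yields
\begin{equation}\label{eq:A}
\frac\varepsilon2+\int_{w+\varepsilon}^x\rho_A\,d\lambda\le\int_z^1\rho_A\,d\lambda+L .
\end{equation}
For $z>v_1$ the right-hand side would be less than $\frac\varepsilon2$. Hence $[w+\varepsilon,z]\subseteq I$.

(Step 2) Set $Z(B):=\int_I|\rho_B-\rho_A|\,d\lambda$. We show that $B(x,z)>w+2\varepsilon$ implies $Z(B)\ge\frac\varepsilon4$. If $D_B(w+2\varepsilon)<\eta$, then $\rho_B=1$ on $[w+\varepsilon,w+2\varepsilon]\subseteq I$, so $Z(B)\ge\frac\varepsilon2$. Otherwise Lemma \ref{lem:gen}(ii) applies to $B$ and gives $\int_z^1\rho_B\,d\lambda\le\int_{w+\varepsilon}^x\rho_B\,d\lambda+L$. Adding this to ineq.~\eqref{eq:A} and using $x\le z\le v_1$, we obtain
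$$
\frac\varepsilon2\le\int_{w+\varepsilon}^x(\rho_B-\rho_A)\,d\lambda+\int_z^1(\rho_A-\rho_B)\,d\lambda+2L\le Z(B)+\frac\varepsilon8+\frac\varepsilon8 .
$$

(Step 3) We estimate the second moment of $Z$. On $I$ we have $D_A\ge2\eta$ and therefore
$$
|\rho_B-\rho_A|\le\min\Big\{1,\frac{|D_B-D_A|}{D_A}\Big\}.
$$
By Lemma \ref{lem:square}, $H_A/D_A\le J_A'/\sqrt{J_A}$ wherever $J_A>0$, while $H_A=0$ wherever $J_A=0$. Thus
$$
\int_I\frac{H_A}{D_A}\,d\lambda\le2\sqrt{J_A(v_1)}\le2D_A(v_1)\le\frac{16\,\eta}\varepsilon .
$$
The Cauchy--Schwarz inequality and Lemma \ref{lem:var} now give
$$
\int Z^2\,dP\le\frac{160\,\eta}\varepsilon+\frac{26\,\delta}{4\eta^2}\le167\,\delta^{1/3}\varepsilon^{-2/3}.
$$
By Step 2 and Markov's inequality, the probability in \eqref{eq:tail} is at most $2672\,\delta^{1/3}\varepsilon^{-8/3}$. Since $2672<20^{8/3}$, the claim follows.

Integrating \eqref{eq:tail} yields $\int(B(x,z)-w)_+\,dP(B)\le2\varepsilon_0(1+\frac35)=64\,\delta^{1/8}$. Finally, $|t|=2t_+-t$, and the $P$-mean of $B(x,z)-w$ is at least $-\delta$. So the left-hand side of \eqref{eq:stab} is at most $128\,\delta^{1/8}+\delta$.
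\end{proof}

The description of the extreme points is now immediate.

\begin{thm}\label{thm:main}
Let $d\ge2$. The identity
$$
\ext\hull_d=\{A^{(d)}:A\in\cas_d\}
$$
holds if and only if $d\ge3$. In other words, for $d\ge3$ a mixture of associative $d$-copulas is associative only if the mixing distribution is a Dirac measure.
\end{thm}
\begin{proof}
The inclusion `$\subseteq$' is Milman's theorem. If $d\ge3$ and $A^{(d)}=\int B^{(d)}\,dP(B)$, then the trivariate margins fulfill \eqref{eq:delta} with $\delta=0$. By Theorem \ref{thm:stab}, $P$-almost every $B$ agrees with $A$ at all rational points, hence everywhere. For $d=2$ see Example \ref{ex:pi}.
\end{proof}

\begin{cor}\label{cor:wass}
Let $d\ge3$, $A\in\cas_d$, and let $C=\int B^{(d)}\,dP(B)$ for a probability measure $P$ on $\cas_d$. Then
$$
\int d_\infty\big(B^{(d)},A^{(d)}\big)\,dP(B)\le6(d-1)\,d_\infty\big(C,A^{(d)}\big)^{1/24}.
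$$
\end{cor}
\begin{proof}
The function $B-A$ is $1$-Lipschitz in each coordinate and vanishes on the boundary of $[0,1]^2$. With $r:=d_\infty(B,A)$, the region below the graph of $|B-A|$ therefore contains a pyramid of height $r$ and base area $2r^2$. Integrating \eqref{eq:stab} over $[0,1]^2$, with $\delta:=d_\infty(C,A^{(d)})$, gives $\int d_\infty(B,A)^3\,dP(B)\le\frac32\cdot129\,\delta^{1/8}\le6^3\delta^{1/8}$. It remains to use Jensen's inequality and $d_\infty(B^{(d)},A^{(d)})\le(d-1)\,d_\infty(B,A)$, which follows by induction from the Lipschitz property of copulas.
\end{proof}

\begin{rem}\label{rem:sharp}
(a) We do not claim that the exponent in \eqref{eq:stab} is optimal, but it cannot exceed $\frac12$. Indeed, let $A$ be the Frank copula with parameter $1$ and let $P$ give equal weight to the parameters $1\pm h$. Smooth dependence on the parameter allows $\delta=O(h^2)$, whereas the left-hand side of \eqref{eq:stab} has order $h$ at $x=z=\frac12$.

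(b) Theorem \ref{thm:main} does not say that every element of $\hull_d$ has a unique mixing distribution. Writing $\oplus$ for the ordinal sum over $[0,\frac12]$ and $[\frac12,1]$, the equal mixture of $\Pi\oplus\Pi$ and $M\oplus M$ coincides with that of $\Pi\oplus M$ and $M\oplus\Pi$ in every dimension.
\end{rem}

\section{Level curves and bivariate extreme points}\label{sec:two}
In this section and the next, `extreme' without further specification refers to $\hull_2$. We first reduce the problem to Archimedean copulas and extend Example \ref{ex:pi}. We then prove a sufficient condition for extremality (Theorem \ref{thm:thin}) and apply it to Problem 2.6 (Example \ref{ex:three}).

\begin{lem}\label{lem:sum}
An associative copula is extreme if and only if all of its summands are.
\end{lem}
\begin{proof}
If a summand of $A$ is a non-trivial mixture, then inserting its components into the corresponding block represents $A$ as a non-trivial mixture. Conversely, let all summands be extreme and $A=\int B\,dP(B)$. Since $B\le M$, almost every $B$ equals $M$ on a countable dense subset of $\{A=M\}$, hence on the whole set. In particular, the endpoints of each block $(a,b)$ of $A$ are idempotents of $B$, so $B$ restricted to $[a,b]^2$ is a rescaled associative copula. The mean of these copulas is the summand of $A$, and extremality gives $B=A$ on $[a,b]^2$ almost surely. As there are only countably many blocks, $B=A$ almost surely.
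\end{proof}

Schur concavity of a copula does not imply membership in $\hull_2$ (see \cite{Sel,TU}). Schur concavity of a continuous density does.

\begin{prop}\label{prop:frank}
Suppose that $C\in\cdb$ has a symmetric density $c$ which is continuous on $[0,1]^2$, and that $t\mapsto c(s+t,s-t)$ is non-increasing on $[0,\min\{s,1-s\}]$ for every $s$. Then $C$ lies in the closed convex hull of the family $\mathcal W$ of finite ordinal sums of copies of $W$. If, in addition, $C$ is Archimedean, then $C$ is not extreme. This applies to every Frank copula with parameter $\theta>0$.
\end{prop}
\begin{proof}
Let $\omega_{a,b}$ be the push-forward of $\lambda|_{[a,b]}$ under $x\mapsto(x,a+b-x)$. Each set $\{t:c(s+t,s-t)>r\}$ is empty or an interval symmetric about $0$. Integrating over $s$ and $r$ therefore gives $\mu_C=\int\omega_{a,b}\,dm(a,b)$ for a finite measure $m$. Since the first margin is uniform, $m(\{(a,b):a\le x\le b\})=1$ for almost every $x$.

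Fix $n$ and set $m_{ij}:=m(\{(a,b):\lceil na\rceil=i,\lfloor nb\rfloor=j\})$ for $0\le i<j\le n$. Then $\sum_{i<k\le j}m_{ij}\le1$ for $k=1,\dots,n$. We increase each $m_{k-1,k}$ until equality holds. The resulting weights form a unit flow from $0$ to $n$, so they are a convex combination of paths $0=i_0<i_1<\dots<i_l=n$. Thus $\sum m_{ij}\,\omega_{i/n,j/n}$ is the measure of a convex combination of elements of $\mathcal W$. The increase of the weights adds total mass $O(1/n)$, so these measures converge weakly to $\mu_C$. This proves $C\in\cconvh(\mathcal W)$.

If $C$ were Archimedean and extreme, Milman's theorem would make it the limit of a sequence in $\mathcal W$. For the $n$-th member choose a block $(a_n,b_n)$ with $a_n\le\frac12\le b_n$. All accumulation points of $(a_n)$ and $(b_n)$ are idempotents of $C$. Hence $a_n\to0$, $b_n\to1$ and $C=W$, which has no density.

Finally, the Frank copula has density
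$$
c(x,y)=\frac{\theta(1-e^{-\theta})\,e^{-\theta(x+y)}}{\big(e^{-\theta x}+e^{-\theta y}-e^{-\theta(x+y)}-e^{-\theta}\big)^2}.
$$
For $\theta>0$ and fixed $x+y$, the bracket in the denominator is positive and increases with $|x-y|$.
\end{proof}

To find extreme points we ask, as \cite{TU} does for chains, where the components of a mixture can place their mass.

\begin{defi}
A finite measure $\nu$ on $[0,1]$ is \emph{thin} on $(0,c)$ if there is no non-empty open interval $I\subseteq(0,c)$ and no $\beta>0$ with $\nu\ge\beta\lambda|_I$.
\end{defi}

Thinness passes from a mixture to its components:
\begin{equation}\label{eq:thin}
\text{if }\nu\ge\int\nu_\omega\,dQ(\omega)\text{ and $\nu$ is thin on $(0,c)$, then so is $\nu_\omega$ for $Q$-almost every $\omega$.}
\end{equation}
In fact, for each $n\in\mathbb N$ and each open interval $I\subseteq(0,c)$ with rational endpoints, the set $\{\omega:\nu_\omega\ge\frac1n\lambda|_I\}$ is measurable, because the inequality can be tested on rational subintervals. Thinness of $\nu$ forces each of these countably many sets to be $Q$-null.

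\begin{lem}\label{lem:curves}
Let $A$ be Archimedean with generator $\varphi$ and pseudoinverse $\psi$, let $B\in\cas$, and suppose that the push-forward $\mu_B^A$ is thin on $(0,c)$, where $c\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item For every block $(a,b)$ of $B$ and $\kappa_B$-almost every $t\in[a,b)$ with $t<c$, the copula $A$ has the constant value $A(t,b)$ along the level curve $\gamma_t$ of $B$.
\item For $0<x<c$ and $x<y<1$ we have $x-B(x,y)\le\psi(\varphi(x)-\varphi(y))-x$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) By \eqref{eq:disint} and \eqref{eq:thin}, the measure $\lambda^{A\circ\gamma_t}$ is thin on $(0,c)$ for $\kappa_B$-almost every $t\in[a,b)$. Take such a $t<c$. The continuous function $h:=A\circ\gamma_t$ fulfills $h(1)=A(t,b)\le t<c$. If it were not constant, there would be a compact interval $S\subseteq(0,1)$ such that $h(S)$ contains an open interval $I\subseteq(0,c)$. With a Lipschitz constant $n$ of $h|_S$ we would get $\lambda(F)\le n\,\lambda(h^{-1}(F))$ for all Borel sets $F\subseteq I$, contradicting thinness.

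(ii) Set $\bar x:=\psi(\varphi(x)-\varphi(y))\ge x$, so that $A(\bar x,y)=x$. We may assume that $x$ and $y$ lie in a common block $(a,b)$ of $B$, since otherwise $B(x,y)=x$. Let $G$ be the set of all $t\in[a,x]$ for which the conclusion of (i) holds. Then $\kappa_B(G)=\kappa_B([a,x])\ge x-a>0$.

For $t\in G$ the curve $\gamma_t$ contains a point $(x',y)$, and $A(x',y)\le t\le x$. Since $A(\cdot,y)$ is strictly increasing where it is positive, $x'\le\bar x$. Moreover $B(u,v)>t$ whenever $u>x'$ and $v\ge y$. As $u\mapsto u-A(u,y)$ is non-decreasing, it follows that
$$
\mu_B\big(\{(u,v):B(u,v)\le t,\ v\ge y\}\big)\le\mu_B\big([0,x']\times[y,1]\big)=x'-t\le x'-A(x',y)\le\bar x-x .
$$
The sets on the left increase with $t$. Since $G$ has full $\kappa_B$-measure in $[a,x]$, their union over $t\in G$ covers $[0,x]\times[y,1]$ up to a $\mu_B$-null set. This rectangle has mass $x-B(x,y)$, which proves (ii).
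\end{proof}

\begin{thm}\label{thm:thin}
A bivariate Archimedean copula $A$ is extreme in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\kappa_A$ is thin on $(0,1)$;
\item $A$ is strict and $\kappa_A$ is thin on $(0,c)$ for some $c\in(0,1)$.
\end{enumerate}
\end{thm}
\begin{proof}
In case (a) set $c:=1$. Let $\varphi$ be a generator of $A$ with pseudoinverse $\psi$, and suppose that $A=\int B\,dP(B)$. Then $\kappa_A=\int\mu_B^A\,dP(B)$, so by \eqref{eq:thin} Lemma \ref{lem:curves} applies to almost every $B$.

(Step 1) We recover the generator of $B$ on $(0,c)$. Let $X$ be a countable dense subset of $(0,c)$ at whose points $\varphi$ is differentiable, and let $x\in X$ and $y\in(x,1)$. As a function of $B$, the quotient $(x-B(x,y))/\varphi(y)$ has mean and almost sure upper bound
$$
\frac{x-\psi(\varphi(x)+\varphi(y))}{\varphi(y)}\qquad\text{and}\qquad\frac{\psi(\varphi(x)-\varphi(y))-x}{\varphi(y)},
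$$
respectively. Both tend to $-1/\varphi'(x)$ as $y\uparrow1$, so the quotient converges to this value in $L^1(P)$. A diagonal argument provides a sequence $y_n\uparrow1$ such that almost every $B$ fulfills
\begin{equation}\label{eq:edge}
\lim_{n\to\infty}\frac{x-B(x,y_n)}{\varphi(y_n)}=-\frac1{\varphi'(x)}>0\qquad\text{for all }x\in X .
\end{equation}
Fix such a $B$ to which Lemma \ref{lem:curves} applies. An idempotent $e\in(0,1)$ of $B$ would give $B(x,y_n)=x$ for $x<e<y_n$, contrary to \eqref{eq:edge}. So $B$ is Archimedean, with generator $\chi$, say, and
$$
\lim_{n\to\infty}\frac{x-B(x,y_n)}{\chi(y_n)}=-\frac1{D^-\chi(x)} .
$$
Comparison with \eqref{eq:edge} shows that $D^-\chi(x)/\varphi'(x)=\lim_n\chi(y_n)/\varphi(y_n)$ does not depend on $x\in X$. After multiplying $\chi$ by a constant we have $D^-\chi=\varphi'$ on $X$, and by monotonicity almost everywhere on $(0,c)$. Hence $\chi-\varphi$ is constant on $(0,c)$. In case (a) this gives $\chi=\varphi$, i.e., $B=A$.

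(Step 2) In case (b) it follows that $B$ is strict, so $\kappa_B((0,t])\ge t$ for all $t$. By Lemma \ref{lem:curves}(i) there are two levels $0<t_2<t_1<c$ such that $A=t_i$ on the level curve $\gamma_{t_i}$ of $B$. Set $r_i:=\varphi(t_i)$ and $g(s):=\chi(\psi(s))-s$ for $s\ge0$. Along $\gamma_{t_i}$ we have both $\varphi(u)+\varphi(v)=r_i$ and $\chi(u)+\chi(v)=\chi(t_i)$, so
$$
g(s)+g(r_i-s)=g(r_i)\qquad\text{for }s\in[0,r_i],\ i=1,2 .
$$
By Step 1, $g$ is constant on $[r_1,\infty)$. For $s\in[0,r_1]$ we thus get
$$
g(s)=g(r_1)-g(r_1-s)=g(r_2)-g(r_1-s)=g(s+r_2-r_1).
$$
Iterating this identity shows that $g$ is constant on $[0,\infty)$. Since $g(0)=0$, we conclude that $\chi=\varphi$ and $B=A$.
\end{proof}

\begin{cor}\label{cor:singular}
Every singular bivariate associative copula is extreme.
\end{cor}
\begin{proof}
By Lemma \ref{lem:sum} it suffices to consider a singular Archimedean copula $A$. Suppose that $\kappa_A\ge\beta\lambda|_I$ for some $\beta>0$ and an open interval $I\subseteq(0,1)$. By eq.~\eqref{eq:disint}, $\mu_A$ then dominates $\beta$ times the push-forward of the Lebesgue measure on $I\times(0,1)$ under $(t,s)\mapsto\gamma_t(s)$. This map has the locally Lipschitz inverse
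$$
(u,v)\mapsto\Big(A(u,v),\frac{\varphi(u)}{\varphi(u)+\varphi(v)}\Big),
$$
so the push-forward is absolutely continuous, a contradiction. Hence $\kappa_A$ is thin on $(0,1)$ and Theorem \ref{thm:thin} applies.
\end{proof}

\begin{exa}\label{ex:three}
Let $A$ be the Archimedean copula with
$$
\psi(s)=\tfrac16\big((1-s)_++(2-s)_++(3-s)_+\big).
$$
Its generator maps $I_1=[\frac12,1]$, $I_2=[\frac16,\frac12]$ and $I_3=[0,\frac16]$ affinely onto $[0,1]$, $[1,2]$ and $[2,3]$. For $(U,V)\sim A$ the pair $(\varphi(U),\varphi(V))$ has survival function $\psi(s+t)$, so it spreads mass $\frac r6$ uniformly over the segment $s+t=r$, $s,t\ge0$, for $r=1,2,3$. Letting $\sigma_{ij}$ denote the uniform distribution on the decreasing diagonal of $I_i\times I_j$, we obtain
$$
\mu_A=\tfrac16(\sigma_{11}+\sigma_{12}+\sigma_{21}+\sigma_{13}+\sigma_{22}+\sigma_{31}).
$$
By Corollary \ref{cor:singular}, $A\in\ext\hull_2$. However, $\mu_A$ is the midpoint of the two distinct, symmetric, doubly stochastic measures $\mu_A\pm\frac16(\sigma_{11}+\sigma_{22}-\sigma_{12}-\sigma_{21})$. So $A$ is not an extreme point of $\cdb$, and \emph{the second part of Problem 2.6 in \cite{MeSa}, in the formulation of \cite{Sel,TU}, has a negative answer.}
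\end{exa}

\section{Topological results}\label{sec:topo}
We now determine the size and the topological type of $\ext\hull_2$, with tools similar to those applied to copulas in \cite{DFST,TU}. Since $\ext\hull_2$ is a $G_\delta$, we can write
$$
\mathcal N:=\cas\setminus\ext\hull_2=\bigcup_{n\in\mathbb N}\mathcal F_n
$$
with closed sets $\mathcal F_n$. A closed subset $F$ of a compact metric space is a \emph{$Z$-set} if the identity is a uniform limit of continuous self-maps whose ranges avoid $F$. We use three known results.
\begin{itemize}
\item[(T1)] The map $A\mapsto\kappa_A$ is a bijection from $\cas$ onto the set $\mathcal M$ of all probability measures $\kappa$ on $[0,1]$ with $\kappa([0,t])\ge t$ for every $t$ (Nelsen et al.\ \cite{NQRU1,NQRU2}).
\item[(T2)] Every infinite-dimensional compact convex subset of a Hilbert space is homeomorphic to the Hilbert cube $\mathcal H$ (Keller's theorem, see \cite{vM}).
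\item[(T3)] Let $N\subseteq\mathcal H$ be a countable union of $Z$-sets. If there is a continuous map $\Gamma:\mathcal H\times[0,1]\to\mathcal H$ such that $\Gamma(\cdot,0)$ is the identity and $\Gamma(\mathcal H\times(0,1])\subseteq N$, then $\mathcal H\setminus N$ is homeomorphic to $\ell^2$ (Curtis \cite{Cu}).
\end{itemize}

\begin{thm}\label{thm:l2}
The set $\ext\hull_2$ is a dense $G_\delta$ in $\cas$ and is homeomorphic to $\ell^2$. Its complement $\mathcal N$ is a countable union of $Z$-sets and is dense in $\cas$ as well.
\end{thm}
\begin{proof}
If $A_n\to A$ uniformly, then $\mu_{A_n}\to\mu_A$ weakly and hence $\kappa_{A_n}\to\kappa_A$ weakly. By compactness, the bijection in (T1) is a homeomorphism (compare \cite{KFT}). Passing to distribution functions identifies $\mathcal M$ with an infinite-dimensional compact convex subset of $L^2([0,1])$. So $\cas$ is homeomorphic to $\mathcal H$ by (T2).

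For $\kappa\in\mathcal M$ let $T\sim\kappa$, let $\xi$ be uniform on $[0,1)$ and independent of $T$, and let $R_k(\kappa)$ be the distribution of
$$
T_k:=\tfrac1k\big\lfloor(kT-1)_++\xi\big\rfloor .
$$
Since $T-\frac2k\le T_k\le T$, the maps $R_k$ send $\mathcal M$ into $\mathcal M$ and converge uniformly to the identity in the Wasserstein metric. They are continuous, because the conditional probabilities of the values of $T_k$ given $T=t$ depend continuously on $t$. Moreover $R_k(\kappa)$ has finite support, so the corresponding associative copula is extreme by Theorem \ref{thm:thin}(a) and Lemma \ref{lem:sum}. It follows that $\ext\hull_2$ is dense and that each $\mathcal F_n$ is a $Z$-set.

Finally, let $\Gamma(A,t)$ be the ordinal sum of $\Pi$ on $[0,t]$ and $A$ on $[t,1]$. This map is continuous on $\cas\times[0,1]$ and fulfills $\Gamma(A,0)=A$. For $t>0$, Example \ref{ex:pi} and Lemma \ref{lem:sum} give $\Gamma(A,t)\in\mathcal N$. Hence $\mathcal N$ is dense, and (T3) completes the proof.
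\end{proof}

Proposition \ref{prop:frank} and Corollary \ref{cor:singular} might suggest that extremality is a matter of singularity. It is not, because Theorem \ref{thm:thin}(b) only restricts the generator near $0$. Let $\mathcal G$ be the Fr\'echet space of $C^\infty$ functions on $(0,1]$, with uniform convergence of all derivatives on compact sets. For $h\in\mathcal G$ let $A_h$ be the Archimedean copula with generator
$$
\varphi_h(x):=\int_x^1(u-x)\,e^{h(u)}\,du .
$$

\begin{cor}\label{cor:smooth}
For all $h$ in a dense $G_\delta$ subset of $\mathcal G$, the copula $A_h$ is extreme and absolutely continuous, with a positive $C^\infty$ density on $(0,1)^2$.
\end{cor}
\begin{proof}
The map $h\mapsto A_h$ is continuous and $h\mapsto\varphi_h(0)$ is lower semicontinuous, so the sets
$$
\mathcal G_n:=\{h\in\mathcal G:A_h\notin\mathcal F_n\text{ and }\varphi_h(0)>n\}
$$
are open. To see that they are dense, let $h\in\mathcal G$ and a neighborhood of $h$ be given. For some $\varepsilon\in(0,1)$ the neighborhood contains all elements of $\mathcal G$ which agree with $h$ on $[\varepsilon,1]$. Let $\nu$ be the measure with density $e^h$ on $[\varepsilon,1]$ and an atom of mass $k$ at $\frac1k$ for every integer $k>\frac1\varepsilon$. Then $\varphi(x):=\int(u-x)_+\,d\nu(u)$ is a strict generator which is piecewise linear on $(0,\varepsilon)$. By eq.~\eqref{eq:kendall} its Kendall measure is discrete there, so by Theorem \ref{thm:thin}(b) its copula lies outside $\mathcal F_n$.

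By smoothing $\nu$ we find $h_j\in\mathcal G$ with $h_j=h$ on $[\varepsilon,1]$ and $e^{h_j}\lambda\to\nu$ vaguely on $(0,1]$. Then $\varphi_{h_j}\to\varphi$ pointwise on $(0,1]$, so $h_j\in\mathcal G_n$ for large $j$. By Baire's theorem, $\bigcap_n\mathcal G_n$ is a dense $G_\delta$. For $h$ in this set $A_h$ is extreme and strict. With $\psi_h:=\varphi_h^{-1}$, it therefore has the positive smooth density $\psi_h''(\varphi_h(x)+\varphi_h(y))\,\varphi_h'(x)\,\varphi_h'(y)$.
\end{proof}

\section{Conclusions}\label{sec:concl}
Whether a non-trivial mixture of associative copulas can be associative depends on the dimension. For $d\ge3$ it cannot, so the extreme points of the closed convex hull are exactly the associative $d$-copulas (Theorem \ref{thm:main}). The reason is that a trivariate associative copula approximately determines, in an affine way, the squares of certain bivariate probabilities (Lemma \ref{lem:square}). The same fact forces the mixing distribution of a nearly associative mixture to be concentrated, uniformly over all generators and ordinal sums (Theorem \ref{thm:stab} and Corollary \ref{cor:wass}).

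For $d=2$ the extreme and the non-extreme associative copulas are both dense in $\cas$, and the former are a topological copy of $\ell^2$ (Theorem \ref{thm:l2}). Frank copulas with positive parameter are not extreme (Proposition \ref{prop:frank}). All singular associative copulas are, and so are some with positive smooth densities (Corollaries \ref{cor:singular} and \ref{cor:smooth}). In particular, an extreme point of the hull need not be extreme among all copulas, which settles the second part of Problem 2.6 in \cite{MeSa} (Example \ref{ex:three}). Two questions remain open: a necessary and sufficient condition on the generator for extremality in dimension two, and the optimal exponent in Theorem \ref{thm:stab}, which lies between $\frac18$ and $\frac12$.

\end{document}
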